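\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem*{wcme}{Assumption WCME}
\newtheorem*{monot}{Assumption MONOT-MEAS}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{\textsc{A Short Proof of Nonparametric Identification with
Non-Classical Errors-in-Variables}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Evdokimov and Zeleneev that
an instrument identifies a regression function, up to a higher-order error,
when the covariate is measured with a small heteroskedastic error. The bias of
the naive regression is split into a term that does not involve the instrument
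and an integral of a product of two increments. The proof requires only
Taylor's formula and keeps the original assumptions and rates. The extension
to general non-classical errors follows, with one assumption fewer.
\end{abstract}

\section{Introduction}

A regression on a mismeasured covariate is biased. When the measurement error
has a small scale $\tau$, the bias is of order $\tau^2$, and its leading term
depends on the conditional variance $v$ of the error.
\citet[Theorem~1]{EZ}, henceforth EZ, show that two values of an instrument
suffice to recover $v$ and remove this term. The bias that remains is
$O(\tau^p)$, with $p=3$ in general and $p=4$ when the error has a zero
conditional third moment.

Our purpose is to prove that theorem more simply. Its difficulty lies in one
place. The correction involves $v'$, so an expansion with remainder
$O(\tau^p)$ has to be differentiated. Doing so directly takes $p+1$
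derivatives of the primitives, whereas the theorem assumes only $p$.

EZ overcome this in the last and longest of their three auxiliary lemmas. They
put the difference of two regressions over a common denominator, cut the
resulting double integral into four pieces, and estimate the pieces with the
help of two indexed families of auxiliary integrals. A separate lemma expands
the bias itself. We know of no other proof.

We work with one regression at a time. An exact identity splits its bias into
two terms. The first is the only one that would need an extra derivative, but
it is the same for all values of the instrument, so it cancels without being
expanded. The second is the integral of a product of two increments. Each
increment supplies a power of $\tau$ to the other, so each can be expanded to
one order less, which frees the missing derivative. A single formula then
gives the bias, $v$, and $v'$, for $p=3$ and $p=4$ at once.

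The small measurement error approximation goes back at least to \citet{WF},
and \citet{Chesher} used it to express the bias of a regression through the
score of the covariate. \citet{EZ2} develop it for moment condition models.
The model, the corrected regression function, and both theorems below are due
to EZ. From their proof we keep the rescaling of the error inside the
integrals, the practice of bounding a remainder together with its derivative,
and the final substitution. Isolating a product of increments is a familiar
device in analysis, notably in the commutator estimate of \citet{CET}. Our
contribution is the decomposition that lets this device replace the double
integral. No result of these papers is used in the proofs.

Section~\ref{sec:WCME} states the main theorem, which concerns the Weakly
Classical Measurement Error (WCME) model, and explains the argument.
Section~\ref{sec:NCME} turns to general non-classical errors. The Appendix
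contains complete proofs.

\section{Weakly Classical Measurement Errors}\label{sec:WCME}

The object of interest is
\[
\rho(x)\equiv E[Y_i|X_i^*=x],
\]
for a scalar outcome $Y_i$ and a scalar latent covariate $X_i^*$. The data
consist of $Y_i$, a measurement $X_i$ of $X_i^*$, and an instrument $Z_i$,
which may be discrete. We use the assumptions of EZ, with their labels.

\begin{wcme}
The error $\varepsilon_i\equiv X_i-X_i^*$ satisfies
$E[\varepsilon_i|X_i^*]=0$.
\end{wcme}

The skedastic function $v(x)\equiv V[\varepsilon_i|X_i^*=x]$ is unknown. By
the next two conditions, neither the instrument nor the measurement shifts the
mean of the outcome once $X_i^*$ is given.

\begin{assumption}\label{a:excl}
$E[Y_i|X_i^*,Z_i]=E[Y_i|X_i^*]$.
\end{assumption}

\begin{assumption}\label{a:nondiff}
$E[Y_i|X_i^*,Z_i,X_i]=E[Y_i|X_i^*,Z_i]$.
\end{assumption}

The remaining conditions describe the scale of the error and the regularity of
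the primitives. As $\tau\to0$, the function $\rho$ and the distribution of
$(X_i^*,\xi_i,Z_i)$ stay fixed.

\begin{assumption}\label{a:scale}
$\varepsilon_i=\tau\xi_i$ for a constant $\tau\ge0$, with $E[\xi_i|X_i^*]=0$
and $f_{\xi|X^*Z}(u|x,z)=f_{\xi|X^*}(u|x)$ for all $u,x,z$.
\end{assumption}

\begin{assumption}\label{a:smooth}
For some integers $m\ge p\ge3$, the functions $\rho(x)$, $f_{X^*|Z}(x|z)$,
$f_{\xi|X^*}(u|x)$ and their first $m$ derivatives in $x$ are bounded.
\end{assumption}

\begin{assumption}\label{a:dom}
The supports of $X_i^*$ and $X_i$ lie in a closed convex set $\mathcal S_X$
such that
$\int|u|^m\sup_{x\in\mathcal S_X}|\nabla_x^\ell f_{\xi|X^*}(u|x)|\,du<\infty$
for $\ell=0,\dots,m$.
\end{assumption}

The bounds in Assumption~\ref{a:smooth} hold for all values of the arguments,
so they pass to the marginal density $f_{X^*}$. As in EZ (Lemma~A.1),
membership in the conditional support, $x\in\mathcal S_{X^*}(z)$, means that
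$f_{X^*|Z}(x|z)>0$ and $f_{X^*}(x)>0$.\footnote{The score below is undefined
without the first inequality. The second follows from the first when
$P(Z_i=z)>0$.}

Primes denote derivatives in $x$, and $s\equiv f'/f$ is the score of the
density with the same subscript; for instance,
$s_{X|Z}=f'_{X|Z}/f_{X|Z}$. Write $q(x,z)\equiv E[Y_i|X_i=x,Z_i=z]$ and
$q(x)\equiv E[Y_i|X_i=x]$, taking continuous versions. Given two values
$z_1,z_2$ of the instrument, the distribution of the data determines
\begin{align}
\widetilde v(x)&\equiv
\frac{q(x,z_1)-q(x,z_2)}{q'(x)\,[s_{X|Z}(x|z_1)-s_{X|Z}(x|z_2)]},
\label{eq:vtilde}\\
\widetilde\rho(x,z)&\equiv q(x,z)
-\widetilde v(x)\big[q'(x)s_{X|Z}(x|z)+\tfrac12q''(x)\big]
-q'(x)\widetilde v'(x).
\label{eq:rhotilde}
\end{align}

\begin{theorem}[EZ, Theorem 1]\label{thm:main}
Let Assumptions WCME and \ref{a:excl}--\ref{a:dom} hold, with either
(i)~$p=3$, or (ii)~$p=4$ and $E[\xi_i^3|X_i^*]=0$. Let
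$x_0\in\mathcal S_{X^*}(z_1)\cap\mathcal S_{X^*}(z_2)$ satisfy the rank
condition $d(x_0)\ne0$, where
\[
d(x)\equiv\rho'(x)\,[s_{X^*|Z}(x|z_1)-s_{X^*|Z}(x|z_2)].
\]
Then, as $\tau\to0$,
\[
\widetilde v(x)=v(x)+O(\tau^p),\quad
\widetilde v'(x)=v'(x)+O(\tau^p),\quad
\widetilde\rho(x,z_1)=\rho(x)+O(\tau^p),
\]
uniformly over $x$ in a neighborhood of $x_0$.
\end{theorem}

EZ state the first and third conclusions at $x=x_0$. The second conclusion and
the uniformity appear within their proofs.

To see why the theorem holds, fix $z$. Let $f\equiv f_{X^*|Z}(\cdot|z)$, and
let $g(x,u)\equiv f(x)f_{\xi|X^*}(u|x)$ be the density of $(X_i^*,\xi_i)$
given $Z_i=z$. Write $\Delta h\equiv h(x-\tau u)-h(x)$ for the increment in
$x$ of a function $h$. Bayes' rule gives the exact identity
\begin{equation}\label{eq:split}
[q(x,z)-\rho(x)]\,f_{X|Z}(x|z)
=\int\Delta\rho\,(g+\Delta g)\,du
=f(x)\,b(x)+\int\Delta\rho\,\Delta g\,du,
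\end{equation}
in which
\[
b(x)\equiv\int[\rho(x-\tau u)-\rho(x)]\,f_{\xi|X^*}(u|x)\,du
\]
does not depend on $z$. The product $\Delta\rho\,\Delta g$ has the leading
term $\tau^2u^2\rho'g'$, whose integral is $\rho'\cdot(vf)'$. This leads to
\begin{equation}\label{eq:key}
q(x,z)=\rho(x)+b(x)+\rho'(x)\,[v'(x)+v(x)s_{X^*|Z}(x|z)]+O(\tau^p).
\end{equation}
Only $p-1$ derivatives of each factor are spent on expanding the product.
Hence the remainder in \eqref{eq:key} is still $O(\tau^p)$ after one
differentiation. Differencing over $z$ removes $b$ and gives both $v$ and
$v'$. Finally, $b=\frac12v\rho''+O(\tau^p)$, which turns \eqref{eq:key} into
the correction \eqref{eq:rhotilde}. This last approximation is never
differentiated.

\begin{remark}
It matters that $b$ is left unexpanded in \eqref{eq:key}. Take $m=p=4$, let
$\xi_i$ be bounded, symmetric, and independent of $X_i^*$, and let
$\rho(x)=x+\operatorname{sgn}(x)|x|^{9/2}$ near zero. For small $\tau$, the
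derivative of $b-\frac12v\rho''$ at zero equals
$\frac92\tau^{7/2}E|\xi_i|^{7/2}$, which is not $O(\tau^4)$.
\end{remark}

\section{General Non-Classical Measurement Error}\label{sec:NCME}

Now let the true covariate be $\mathcal X_i^*$, and allow the error
$X_i-\mathcal X_i^*$ to be correlated with it. The target becomes
$\rho_{\mathcal X^*}(\varkappa)\equiv E[Y_i|\mathcal X_i^*=\varkappa]$.

\begin{monot}
The mean measurement $\mu(\varkappa)\equiv E[X_i|\mathcal X_i^*=\varkappa]$
increases strictly with $\varkappa$.
\end{monot}

EZ observe that Assumption WCME then holds for
$X_i^*\equiv\mu(\mathcal X_i^*)$, and that
$\rho_{\mathcal X^*}=\rho\circ\mu$. If the marginal distribution of
$\mathcal X_i^*$ is known, $\mu$ can be recovered by matching quantiles. With
$F$ and $Q$ denoting distribution and quantile functions, their corrected
quantile function is
\[
\widetilde Q_{X^*}(\alpha)\equiv
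y+\tfrac12\,[s_X(y)\widetilde v(y)+\widetilde v'(y)],
\qquad\text{where }y=Q_X(\alpha).
\]

\begin{theorem}[cf.\ EZ, Theorem 4]\label{thm:ncme}
Let Assumption MONOT-MEAS hold, and put
$\alpha\equiv F_{\mathcal X^*}(\varkappa)$. If the conditions of
Theorem~\ref{thm:main} hold at $x_0=Q_{X^*}(\alpha)$, then, as $\tau\to0$,
\[
\widetilde\rho\big(\widetilde Q_{X^*}(\alpha),z_1\big)
=\rho_{\mathcal X^*}(\varkappa)+O(\tau^p).
\]
\end{theorem}

EZ also require the first $p$ derivatives of $f_{X^*}$ to be integrable (their
Assumption~3.1), because they integrate an expansion of $f_X$. Expanding $F_X$
directly makes that condition unnecessary.

\appendix
\numberwithin{equation}{section}

\section{Proofs}

\subsection{Proof of Theorem \ref{thm:main}}

We fix notation, prove one lemma, and deduce the theorem from it.

\subsubsection{Notation and an auxiliary lemma}

By continuity, there is a compact interval $J$ with $x_0$ in its interior on
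which $f_{X^*}$, $f_{X^*|Z}(\cdot|z_1)$, $f_{X^*|Z}(\cdot|z_2)$, and $|d|$ are
bounded away from zero. For $a=a(u,\tau)$, write $A=O_j(a)$ if there is a
constant $C$ such that
\[
|\nabla_x^\ell A|\le Ca\qquad
\text{for $0\le\ell\le j$, all $x\in J$, all $u$, and all small $\tau$.}
\]
Such bounds can be multiplied, by the Leibniz rule, and integrated over $u$
when $a$ is integrable, by dominated convergence. If $A=O_j(1)$ is bounded
away from zero and $k>0$, the quotient rule gives
$1/(A+O_j(\tau^k))=1/A+O_j(\tau^k)$.

Put $t\equiv\tau u$, so that $\Delta h=h(x-t)-h(x)$. If $h$ and its first $p$
derivatives are bounded by $M$ on $\mathbb R$, Taylor's formula applied to
$h$, $h'$, and $h''$ gives
\begin{align}
\Delta h&=-th'+O_2(M|t|^{p-2}),\label{T1}\\
\Delta h&=-th'+\tfrac12t^2h''+O_1(M|t|^{p-1}),\label{T2}\\
\Delta h&=-th'+\tfrac12t^2h''-\tfrac16t^3h'''+O_0(M|t|^{p}).\label{T3}
\end{align}
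(For $p=3$, the last explicit term of each line itself obeys the bound on the
remainder.)

Let $f$ be any of $f_{X^*}$, $f_{X^*|Z}(\cdot|z_1)$, $f_{X^*|Z}(\cdot|z_2)$,
and let $g(x,u)\equiv f(x)f_{\xi|X^*}(u|x)$. Since $g$ vanishes for
$x\notin\mathcal S_X$, it is bounded for all $x\in\mathbb R$, along with its
first $p$ derivatives in $x$, by a constant multiple of
\[
K=K(u)\equiv\max_{0\le\ell\le p}\ \sup_{x\in\mathcal S_X}
|\nabla_x^\ell f_{\xi|X^*}(u|x)|.
\]
Assumptions \ref{a:smooth} and \ref{a:dom} give $\int(1+|u|^p)K\,du<\infty$.
Thus the following moments can be differentiated three times under the
integral sign, and on $J$ they satisfy
\begin{equation}\label{mom}
\begin{aligned}
\int g\,du&=f, &\qquad \int t^2g\,du&=vf=O_3(\tau^2),\\
\int tg\,du&=0, & \int t^3g\,du&=O_3(\tau^p).
\end{aligned}
\end{equation}
Indeed, the third moment is $O_3(\tau^3)$ in case (i) and zero in case (ii).
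Note also that $v=O_3(\tau^2)$.

\begin{lemma}\label{lem}
Under the conditions of Theorem~\ref{thm:main}, for $z\in\{z_1,z_2\}$:
\begin{enumerate}[(a)]
\item $f_{X|Z}=f_{X^*|Z}+O_2(\tau^{p-2})$ and
$s_{X|Z}=s_{X^*|Z}+O_1(\tau^{p-2})$. The same is true without conditioning on
$Z_i$, and $q(x)=\rho(x)+O_2(\tau^{p-2})$.
\item $b=O_1(\tau^2)$ and $b=\frac12v\rho''+O_0(\tau^p)$.
\item $q(\cdot,z)=\rho+b+\rho'\,[v'+v\,s_{X^*|Z}(\cdot|z)]+O_1(\tau^p)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $f=f_{X^*|Z}(\cdot|z)$. By Assumption~\ref{a:scale}, the density of
$(X_i,\xi_i)$ given $Z_i=z$ is $g(x-t,u)$. By Assumptions \ref{a:excl} and
\ref{a:nondiff}, $E[Y_i|X_i^*,X_i,Z_i]=\rho(X_i^*)$. Therefore
\begin{equation}\label{bayes}
\begin{aligned}
f_{X|Z}(x|z)&=\int g(x-t,u)\,du,\\
q(x,z)f_{X|Z}(x|z)&=\int\rho(x-t)\,g(x-t,u)\,du,
\end{aligned}
\end{equation}
which also proves \eqref{eq:split}. With $f=f_{X^*}$, the same integrals equal
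$f_X(x)$ and $q(x)f_X(x)$.

(a) Apply \eqref{T1} to $g$ and to $\rho g$. The linear terms integrate to
zero by \eqref{mom}, so the integrals in \eqref{bayes} equal
$f+O_2(\tau^{p-2})$ and $\rho f+O_2(\tau^{p-2})$. Taking quotients gives the
claims about $q$ and the scores.

(b) Insert \eqref{T2} into $fb=\int\Delta\rho\,g\,du$. By \eqref{mom},
$b=\frac12v\rho''+O_1(\tau^{p-1})=O_1(\tau^2)$. Inserting \eqref{T3} instead
gives the second claim.

(c) For every $t$,
\begin{equation}\label{prod}
\Delta\rho\,\Delta g
=t^2\rho'g'-\tfrac12t^3(\rho'g''+\rho''g')+O_1(K|t|^p).
\end{equation}
For $|t|\le1$, this is the product of the expansions \eqref{T2} of $\rho$ and
$g$, because $t^4\le|t|^p$. For $|t|>1$, each term on either side is by itself
$O_1(K|t|^p)$. Integrating \eqref{prod} with \eqref{mom} gives
$\int\Delta\rho\,\Delta g\,du=\rho'\cdot(vf)'+O_1(\tau^p)$. Hence
\eqref{eq:split} becomes
\[
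q(\cdot,z)-\rho=\frac{f}{f_{X|Z}(\cdot|z)}
\Big\{b+\rho'\,[v'+vf'/f]+O_1(\tau^p)\Big\}.
\]
The expression in braces is $O_1(\tau^2)$ by (b) and \eqref{mom}, and the
factor in front is $1+O_1(\tau^{p-2})$ by (a). Replacing that factor by one
therefore costs $O_1(\tau^p)$.
\end{proof}

\subsubsection{Proof of the main result}

\begin{proof}[Proof of Theorem \ref{thm:main}]
In \eqref{eq:vtilde}, apply Lemma~\ref{lem}(c) to the numerator, where $b$
cancels, and Lemma~\ref{lem}(a) to the denominator. Since $d=O_1(1)$ is
bounded away from zero and $v=O_1(\tau^2)$,
\[
\widetilde v=\frac{v\,d+O_1(\tau^p)}{d+O_1(\tau^{p-2})}=v+O_1(\tau^p).
\]
These are the first two conclusions. Together with Lemma~\ref{lem}(a) and
$v=O_1(\tau^2)$, they give
\[
\widetilde v\,\big[q's_{X|Z}(\cdot|z_1)+\tfrac12q''\big]+q'\widetilde v'
=v\,\big[\rho's_{X^*|Z}(\cdot|z_1)+\tfrac12\rho''\big]+\rho'v'+O_0(\tau^p).
\]
By parts (b) and (c) of the lemma, the right side is
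$q(\cdot,z_1)-\rho+O_0(\tau^p)$. In view of \eqref{eq:rhotilde}, this is the
third conclusion.
\end{proof}

\subsection{Proof of Theorem \ref{thm:ncme}}

\begin{proof}
Keep the notation above, with $f=f_{X^*}$. Because $f$ is positive on $J$, the
point $x_0$ is the only solution of $F_{X^*}(x)=\alpha$. Assumption MONOT-MEAS
gives $F_{X^*}(\mu(\varkappa))=\alpha$, so $x_0=\mu(\varkappa)$ and
$\rho(x_0)=\rho_{\mathcal X^*}(\varkappa)$.

The function $G(x,u)\equiv\int_{-\infty}^xg(r,u)\,dr$ is bounded by $K(u)$ and
has $G'=g$. Applying \eqref{T3} to $G$ and using \eqref{mom},
\[
F_X(x)=\int G(x-t,u)\,du=F_{X^*}(x)+\tfrac12(vf)'(x)+O_0(\tau^p).
\]
For small $\tau$, the continuous function $F_X-\alpha$ thus has opposite signs
at the endpoints of $J$. So $y\equiv Q_X(\alpha)$ lies in $J$, and
$F_X(y)=\alpha=F_{X^*}(x_0)$. It follows that
\[
F_{X^*}(x_0)-F_{X^*}(y)=\tfrac12(vf)'(y)+O(\tau^p).
\]
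The right side is $O(\tau^2)$ and $f$ is bounded away from zero on $J$, so
$x_0-y=O(\tau^2)$. The left side is then $f(y)(x_0-y)+O(\tau^4)$, whence
\[
x_0=y+\tfrac12\,[s_{X^*}(y)v(y)+v'(y)]+O(\tau^p)
=\widetilde Q_{X^*}(\alpha)+O(\tau^p).
\]
The last step uses Lemma~\ref{lem}(a) and $\widetilde v=v+O_1(\tau^p)$. In
particular, $\widetilde Q_{X^*}(\alpha)\in J$ for small $\tau$. Since
Theorem~\ref{thm:main} holds uniformly on $J$ and $\rho'$ is bounded,
\[
\widetilde\rho\big(\widetilde Q_{X^*}(\alpha),z_1\big)
=\rho\big(\widetilde Q_{X^*}(\alpha)\big)+O(\tau^p)
=\rho(x_0)+O(\tau^p).\qedhere
\]
\end{proof}

\end{document}
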